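\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbf R}
\newcommand{\ex}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the High-Probability Complexity Bounds for the
Stochastic Primal-Dual Hybrid Gradient Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao, Lin, Qin and Lu gave high-probability complexity bounds for a stochastic
Primal-Dual Hybrid Gradient method applied to compositely regularized convex
problems. Their analysis splits the error into a term linear in the gradient
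noise and a term quadratic in it, bounds the two tails separately, and takes a
union bound.

We give a short, self-contained proof that needs no tail bound for the quadratic
term. The whole error of an iteration is bounded by one Lipschitz function of
the noise, whose Lipschitz constant is the diameter of the feasible set for every
step-size. A single Chernoff bound then covers convex and strongly convex
objectives, with uniform or non-uniform averaging. This proves the main theorem
of Qiao et al.\ with smaller constants, with half the failure probability, and
without its term linear in the confidence parameter.
\end{abstract}

\section{Introduction}
This paper concerns the regularized stochastic convex program
\begin{equation}\label{prob}
\min_{x\in\X}\ \ex[l(x,\xi)]+r(Fx).
\end{equation}
Here $\X\subset\RR^d$ is convex and compact, the expected loss
$l(x)=\ex[l(x,\xi)]$ is smooth and convex, $r$ is a regularizer such as the
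$\ell_1$-norm, and $F\in\RR^{p\times d}$. The fused Lasso and graph-guided
logistic regression are typical instances.

In such problems neither $\nabla l$ nor the proximal mapping of $r(Fx)$ is cheap
to evaluate. Qiao, Lin, Qin and Lu~\cite{QLQL} avoid both with SPDHG, a
stochastic version of the Primal-Dual Hybrid Gradient method~\cite{ZC}. Their
main result \cite[Theorem~8]{QLQL} bounds a primal-dual gap after $n$ iterations
by an explicit quantity of order $(1+\Omega)/\sqrt n$, outside an event of
probability $2e^{-\Omega}$. Two companion results
\cite[Theorems~10 and~12]{QLQL} treat strongly convex losses.

\medskip\noindent\textbf{Our contribution:}
We derive these results from one observation. The noise $\delta_k$ enters the
analysis of iteration $k$ only through $\ip{\delta_k}{x^*-x_k}$, and the
difficulty is that the new iterate $x_k$ depends on $\delta_k$. We remove this
dependence by maximizing the error over all positions of $x_k$ in $\X$. The
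maximum, as a function of $\delta_k$, is a maximum of affine functions with slopes
$x^*-x$. It is therefore Lipschitz, and hence sub-Gaussian. The squared norm of
the noise is needed only to bound its mean.

The proof thus completes one square and applies Markov's inequality once. It has
no second tail estimate, no union bound and no Young parameters to tune, and it
quotes no concentration theorem. The probabilistic step is the same for all
step-sizes and gives the bounds in expectation too. Each of the three settings of
\cite{QLQL} then requires only two elementary sums.

Our bounds are smaller, term by term, than those of
\cite[Theorems~8 and~12]{QLQL}. In \cite[Theorem~10]{QLQL} a harmonic sum is
replaced by $\log n$, which makes that statement false for $n=1$. We prove it as
printed for every $n\ge2$. This requires an extra computation at $n=2$, on which
nothing else depends.

\medskip\noindent\textbf{Related work:}
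Separate tail bounds for a linear and a quadratic term are the standard route to
results of this kind. They are used by Nemirovski et al.~\cite{NJLS} and
Lan~\cite{Lan} for stochastic approximation, by Ouyang, He and Gray~\cite{OHG}
for stochastic ADMM, and by Chen, Lan and Ouyang~\cite{CLO} for an accelerated
primal-dual method. The proof in \cite{QLQL} follows this route once per setting.

Two later techniques shorten such analyses in other ways. Liu et
al.~\cite{LNNEN} control both terms with a single moment generating function, and
their argument extends to unbounded domains, which ours does not. The squared
norm stays in their exponent, so the Chernoff parameter must obey a constraint
involving the step-sizes, and their Lemma~2.2 costs a factor $3$ in the variance
term. In our proof the Chernoff parameter is unconstrained. Attia and
Koren~\cite{AK} reduce light-tailed noise to bounded noise, but lose logarithmic
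factors that the theorems of \cite{QLQL} do not allow.

The idea closest to ours is due to Liu~\cite{Liu}, who uses the diameter of the
domain to lower the power of $\|\delta_k\|$ in the one-step inequality and obtains
bounds in expectation under heavy-tailed noise. Concentration of Lipschitz
functions of sub-Gaussian variables is well known~\cite{Kon,MP}, and our
Lemma~\ref{lem:key} is an uncentered variant of the moment generating function
estimate used in \cite{NJLS,OHG}. The deterministic inequalities
\eqref{eq:a}--\eqref{eq:c} are standard and are also the starting point of
\cite{QLQL}. The telescoping sum for linearly growing weights is as in \cite{LSB}.
What we add is the treatment of the one-step error as a Lipschitz function of the
noise, which we have not seen elsewhere.

\section{Problem Set-Ups}
\subsection{Assumptions}
Our hypotheses are those of \cite{QLQL}. Norms are Euclidean, logarithms are
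natural, and $D_x$ is the diameter of $\X$.

\begin{assumption}\label{as:l}
The gradient of $l$ is $L$-Lipschitz on $\X$, and for some $\mu\ge0$,
\[
l(x')\ge l(x)+\ip{\nabla l(x)}{x'-x}+\frac\mu2\|x'-x\|^2
\qquad\text{for all }x,x'\in\X .
\]
\end{assumption}
For a general convex loss we take $\mu=0$.

\begin{assumption}\label{as:r}
There is a convex compact set $\Y\subset\RR^p$, of diameter $D_y$, such that
$r(z)=\max_{y\in\Y}\ip yz$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that, for every $x\in\X$, the noise
$\delta=\nabla l(x,\xi)-\nabla l(x)$ has mean zero and satisfies
\begin{equation}\label{eq:noise}
\ex\|\delta\|^2\le\sigma^2,\qquad \ex\exp\left(\|\delta\|^2/\sigma^2\right)\le e .
\end{equation}
\end{assumption}

\subsection{Convex-Concave Saddle Point Problem}
Assumption~\ref{as:r} turns \eqref{prob} into
\[
\min_{x\in\X}\max_{y\in\Y}\ P(y,x),\qquad P(y,x)=l(x)+\ip y{Fx}.
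\]
Fix a saddle point $(y^*,x^*)$. As in \cite{QLQL}, convergence is measured by the
nonnegative convex function
\[
G(y,x)=P(y^*,x)-P(y,x^*).
\]

\section{The Algorithm and Convergence Results}
We recall the algorithm and then state the result for each of its three
settings. Assumptions~\ref{as:l}--\ref{as:noise} are in force throughout.

\subsection{Algorithm}
Let $\Pi$ denote Euclidean projection. Given $s>0$, a starting point
$(y_0,x_0)\in\Y\times\X$ and independent copies $\xi_1,\xi_2,\dots$ of $\xi$,
SPDHG computes, for $k=1,\dots,n$,
\begin{align}
y_k&=\Pi_\Y\left[y_{k-1}+sFx_{k-1}\right],\label{eq:y}\\
x_k&=\Pi_\X\left[x_{k-1}-\beta_k\left(\nabla l(x_{k-1},\xi_k)+F^\top y_k\right)\right],
\qquad \beta_k=\frac1{L+\rho_k}.\label{eq:x}
\end{align}
It returns $(\bar y,\bar x)=\sum_{k=1}^n\alpha_k(y_k,x_k)$. The parameters are
listed in Table~\ref{tab}. In every setting the weights $\alpha_k$ are
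nondecreasing and sum to one. Our $n$ is $t+1$ in the notation of \cite{QLQL}. We
abbreviate
\[
\bar G=G(\bar y,\bar x),\qquad
K=\frac{D_y^2}{2s}+\frac{LD_x^2}{2},\qquad
M=\sqrt{\lambda_{\max}(F^\top F)}\,D_y .
\]

\begin{table}[ht]
\caption{The three settings of SPDHG.}\label{tab}
\centering\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Setting & I & II & III\\ \hline
Convexity & $\mu=0$ & $\mu>0$ & $\mu>0$\\ \hline
$\rho_k$ & $\sqrt k$ & $\mu k$ & $\mu(k+1)/2$\\ \hline
$\alpha_k$ & $1/n$ & $1/n$ & $2k/(n(n+1))$\\ \hline
\end{tabular}
\end{table}

\subsection{Uniform averaging under convex objectives}
The following is the main theorem.

\begin{theorem}\label{thm:I}
In Setting I, for all $n\ge1$ and $\Omega>0$,
\[
\ex\bar G\le R_{\rm I}:=\frac Kn+\frac{D_x^2/2+M^2+\sigma^2}{\sqrt n},
\qquad
\Prob\left(\bar G>R_{\rm I}+\frac{2\sqrt\Omega D_x\sigma}{\sqrt n}\right)\le e^{-\Omega}.
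\]
\end{theorem}
The first inequality gives the rate of \cite[Theorem~7]{QLQL}. The second
immediately implies \cite[Theorem~8]{QLQL}, which reads
\[
\Prob\left(\bar G>\frac Kn+\frac{D_x^2+2M^2}{\sqrt n}
+\frac{2\sqrt\Omega D_x\sigma}{\sqrt n}+\frac{(1+\Omega)\sigma^2}{\sqrt n}\right)
\le2e^{-\Omega}.
\]

\begin{remark}\upshape
Avoiding the quadratic term also closes a gap. With $\delta_k$ the noise at step
$k$, the proof in \cite{QLQL} claims that $\sum_{k\le n}\|\delta_k\|^2/\sqrt k$
exceeds $(1+\Omega)\sigma^2\sqrt n$ with probability at most $e^{-\Omega}$. If
$\|\delta_k\|=\sigma$ always, this sum is asymptotic to $2\sigma^2\sqrt n$, so the
claim fails for $\Omega<1$ and large $n$. Theorem~\ref{thm:I} shows that the
conclusion drawn from it is nevertheless correct.
\end{remark}

\subsection{Uniform averaging under strongly convex objectives}
Write $H_n=\sum_{k=1}^n1/k$.

\begin{theorem}\label{thm:II}
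In Setting II, for all $n\ge1$ and $\Omega>0$,
\[
\ex\bar G\le R_{\rm II}:=\frac Kn+\frac{(M^2+\sigma^2)H_n}{2\mu n},
\qquad
\Prob\left(\bar G>R_{\rm II}+\frac{2\sqrt\Omega D_x\sigma}{\sqrt n}\right)\le e^{-\Omega}.
\]
\end{theorem}
This gives the rates of \cite[Theorems~9 and~10]{QLQL}. The next statement
settles the exact inequality printed in the latter.

\begin{proposition}\label{prop:log}
In Setting II, for all $n\ge2$ and $\Omega>0$,
\begin{equation}\label{eq:log}
\Prob\left(\bar G>\frac Kn+\frac{M^2\log n}{\mu n}
+\frac{2\sqrt\Omega D_x\sigma}{\sqrt n}
+\frac{(1+\Omega)\sigma^2\log n}{2\mu n}\right)\le2e^{-\Omega}.
\end{equation}
For $n=1$ this inequality can fail.
\end{proposition}

\subsection{Non-uniform averaging under strongly convex objectives}
Linearly growing weights remove the logarithm.

\begin{theorem}\label{thm:III}
In Setting III, for all $n\ge1$ and $\Omega>0$,
\[
\ex\bar G\le R_{\rm III}:=\frac{2K}{n+1}+\frac{2(M^2+\sigma^2)}{\mu(n+1)},
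\qquad
\Prob\left(\bar G>R_{\rm III}+\frac{2\sqrt{2\Omega}D_x\sigma}{\sqrt{n+1}}\right)\le e^{-\Omega}.
\]
\end{theorem}
This implies \cite[Theorems~11 and~12]{QLQL}. The latter has
$4M^2+4(1+\Omega)\sigma^2$ in place of $2(M^2+\sigma^2)$, and $2e^{-\Omega}$ in
place of $e^{-\Omega}$.

\section{Technical Proofs}
Sections~\ref{sec:key} and~\ref{sec:main} contain the entire proof of the main
theorem.

\subsection{Key lemma for Lipschitz functions of the noise}\label{sec:key}

\begin{lemma}\label{lem:key}
Let the random vector $\delta$ satisfy \eqref{eq:noise}. Let
$\phi:\RR^d\to\RR$ be $D$-Lipschitz, with $\phi(0)\le m$ and
$\ex\phi(\delta)\le m$. Then
$\ex e^{\theta(\phi(\delta)-m)}\le e^{\theta^2D^2\sigma^2}$ for all $\theta\ge0$.
\end{lemma}
\begin{proof}
Subtracting $\phi(0)$ from both $\phi$ and $m$, we may assume $\phi(0)=0\le m$.
Put $Z=\theta\phi(\delta)$ and $a=\theta D\sigma$, so that
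$|Z|\le a\|\delta\|/\sigma$. By \eqref{eq:noise} and $z^{2j}\le j!\,e^{z^2}$, we
have $\ex Z^2\le a^2$ and $\ex Z^{2j}\le e\,j!\,a^{2j}$. Since
$e^{-Z}+Z-1\ge0$, and $2e<6\le\binom{2j}j$ for $j\ge2$,
\[
\ex e^Z\le\ex\left[Z+2\cosh Z-1\right]
\le\theta m+1+a^2+\sum_{j\ge2}\frac{2e\,j!}{(2j)!}\,a^{2j}
\le\theta m+e^{a^2}\le e^{\theta m+a^2}.\qedhere
\]
\end{proof}

\subsection{Uniform averaging under convex objectives}\label{sec:main}
The next lemma serves all three settings. Let
\[
u_k=\|x_k-x^*\|^2,\qquad v_k=\|y_k-y^*\|^2,\qquad m_k=\frac{M^2+\sigma^2}{2\rho_k}.
\]
We use two elementary facts. If $z^+=\Pi_C[z-g]$ for a closed convex set $C$, and
$w\in C$, the optimality condition of the projection reads
\begin{equation}\label{eq:proj}
\ip g{z^+-w}\le\ip{z-z^+}{z^+-w}
=\tfrac12\left(\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2\right).
\end{equation}
If $0=c_0\le c_1\le\dots\le c_n$ and $0\le a_k\le A$, summation by parts gives
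\begin{equation}\label{eq:abel}
\sum_{k=1}^nc_k(a_{k-1}-a_k)=\sum_{k=1}^n(c_k-c_{k-1})a_{k-1}-c_na_n\le c_nA .
\end{equation}

\begin{lemma}\label{lem:main}
Run SPDHG with any deterministic $\rho_k>0$ and weights
$0<\alpha_1\le\dots\le\alpha_n$ summing to one. Then
\begin{equation}\label{eq:main}
\bar G\le\alpha_nK+W+\sum_{k=1}^n\alpha_km_k+S,
\qquad W=\frac12\sum_{k=1}^n\alpha_k\left[(\rho_k-\mu)u_{k-1}-\rho_ku_k\right],
\end{equation}
where $S$ is a random variable with $\ex S\le0$ and
$\Prob\left(S>2D_x\sigma\sqrt{\Omega\alpha_n}\right)\le e^{-\Omega}$ for all
$\Omega>0$.
\end{lemma}
\begin{proof}
Write $\delta_k=\nabla l(x_{k-1},\xi_k)-\nabla l(x_{k-1})$,
$\Delta_k=x_k-x_{k-1}$ and $h_k=F^\top(y^*-y_k)$, so that $\|h_k\|\le M$. Define
\[
\phi_k(z)=\max_{x\in\X}\left\{\ip z{x^*-x}+\ip{h_k}{x-x_{k-1}}
-\frac{\rho_k}2\|x-x_{k-1}\|^2\right\},
\qquad S=\sum_{k=1}^n\alpha_k\left(\phi_k(\delta_k)-m_k\right).
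\]

\emph{The pathwise bound.} Assumption~\ref{as:l}, and \eqref{eq:proj} applied to
\eqref{eq:x} and to \eqref{eq:y}, give respectively
\begin{align}
l(x_k)-l(x^*)&\le\ip{\nabla l(x_{k-1})}{x_k-x^*}+\tfrac L2\|\Delta_k\|^2-\tfrac\mu2u_{k-1},\label{eq:a}\\
\ip{\nabla l(x_{k-1})+\delta_k+F^\top y_k}{x_k-x^*}
&\le\tfrac{L+\rho_k}2\left(u_{k-1}-u_k-\|\Delta_k\|^2\right),\label{eq:b}\\
\ip{h_k}{x_{k-1}}&\le\tfrac1{2s}(v_{k-1}-v_k).\label{eq:c}
\end{align}
Since $G(y_k,x_k)=l(x_k)-l(x^*)+\ip{F^\top y_k}{x_k-x^*}+\ip{h_k}{x_k}$, adding
\eqref{eq:a} and \eqref{eq:b} yields
\begin{align}
G(y_k,x_k)&\le\tfrac{L+\rho_k}2(u_{k-1}-u_k)-\tfrac\mu2u_{k-1}
+\ip{\delta_k}{x^*-x_k}+\ip{h_k}{x_k}-\tfrac{\rho_k}2\|\Delta_k\|^2\label{eq:step}\\
&\le\tfrac{L+\rho_k}2(u_{k-1}-u_k)-\tfrac\mu2u_{k-1}
+\tfrac1{2s}(v_{k-1}-v_k)+\phi_k(\delta_k).\nonumber
\end{align}
The second line uses \eqref{eq:c} and $x_k\in\X$. Multiply by $\alpha_k$ and sum.
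The left side is at least $\bar G$ by convexity, and the terms containing $L$ or
$s$ total at most $\alpha_nK$ by \eqref{eq:abel}. This proves \eqref{eq:main}.

\emph{The mean and tail of $S$.} Let $\ex_k$ denote expectation given
$\xi_1,\dots,\xi_{k-1}$. These samples determine $x_{k-1}$ and, by \eqref{eq:y},
also $y_k$. Hence they determine $h_k$ and the function $\phi_k$. This function is
$D_x$-Lipschitz, being a maximum of affine functions with slopes $x^*-x$.
Maximizing over $\RR^d$ instead of $\X$ shows that
\[
\phi_k(z)\le\ip z{x^*-x_{k-1}}+\frac{\|h_k-z\|^2}{2\rho_k}.
\]
Thus $\phi_k(0)\le m_k$. Also $\ex_k\phi_k(\delta_k)\le m_k$, because
$\ex_k\delta_k=0$ and $\ex_k\|\delta_k\|^2\le\sigma^2$. In particular
$\ex S\le0$. For $\lambda\ge0$, apply Lemma~\ref{lem:key} under $\ex_k$ with
$\theta=\lambda\alpha_k$, for $k=n,\dots,1$ in turn. As
$\sum_k\alpha_k^2\le\alpha_n$, we obtain
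\[
\ex e^{\lambda S}\le e^{\lambda^2V},\qquad V=D_x^2\sigma^2\alpha_n .
\]
Markov's inequality with $\lambda=\sqrt{\Omega/V}$ gives
$\Prob(S>2\sqrt{\Omega V})\le e^{-\Omega}$. (If $D_x=0$, then $\phi_k\equiv0$ and
$S\le0$.)
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:I}}
Apply Lemma~\ref{lem:main} with $\mu=0$, $\rho_k=\sqrt k$ and $\alpha_k=1/n$. By
\eqref{eq:abel} and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$,
\[
W=\frac1{2n}\sum_{k=1}^n\sqrt k\,(u_{k-1}-u_k)\le\frac{D_x^2}{2\sqrt n},
\qquad
\sum_{k=1}^n\alpha_km_k\le\frac{M^2+\sigma^2}{\sqrt n}.
\]
Hence $\bar G\le R_{\rm I}+S$, which gives both claims.\qed

\subsection{Uniform averaging under strongly convex objectives}
\subsubsection{Proof of Theorem~\ref{thm:II}}
Apply Lemma~\ref{lem:main} with $\rho_k=\mu k$ and $\alpha_k=1/n$. Then
\[
W=\frac\mu{2n}\sum_{k=1}^n\left[(k-1)u_{k-1}-ku_k\right]=-\frac\mu2u_n\le0,
\qquad
\sum_{k=1}^n\alpha_km_k=\frac{(M^2+\sigma^2)H_n}{2\mu n}.
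\]
Hence $\bar G\le R_{\rm II}+S$.\qed

\subsection{Non-uniform averaging under strongly convex objectives}
\subsubsection{Proof of Theorem~\ref{thm:III}}
Apply Lemma~\ref{lem:main} with $\rho_k=\mu(k+1)/2$ and $\alpha_k=2k/(n(n+1))$.
Then $\alpha_n=2/(n+1)$ and
\[
W=\mu\sum_{k=1}^n\frac{(k-1)k\,u_{k-1}-k(k+1)u_k}{2n(n+1)}=-\frac\mu2u_n\le0,
\qquad
\sum_{k=1}^n\alpha_km_k\le\frac{2(M^2+\sigma^2)}{\mu(n+1)}.
\]
Hence $\bar G\le R_{\rm III}+S$.\qed

\subsection{Replacing the harmonic sum by a logarithm}
This last subsection serves only to match the constants printed in
\cite[Theorem~10]{QLQL}.

\subsubsection{Proof of Proposition~\ref{prop:log}}
Inequality \eqref{eq:log} is trivial for $\Omega\le\log2$, so let $\Omega>\log2$.

\emph{The case $n\ge3$.} Since $H_3=11/6<(1+\log2)\log3$,
\[
H_n\le H_3+\log(n/3)\le(1+\log2)\log n\le\min\{2,1+\Omega\}\log n .
\]
So \eqref{eq:log} follows from Theorem~\ref{thm:II}.

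\emph{The case $n=2$.} Here $H_2/2=3/4$ slightly exceeds $\log2$. We gain the
difference by using another comparison point in the first dual step. Summing
\eqref{eq:step} over $k=1,2$ gives
\begin{equation}\label{eq:two}
2\bar G\le\frac{LD_x^2}2+D_x(\|\delta_1\|+\|\delta_2\|)
+\ip{h_1}{x_1}+\ip{h_2}{x_2}-\frac\mu2\|\Delta_1\|^2-\mu\|\Delta_2\|^2 .
\end{equation}
Put $w=(2y^*+y_2)/3\in\Y$ and $h=F^\top(w-y_1)=h_1-h_2/3$. The last four terms of
\eqref{eq:two} equal
\begin{equation}\label{eq:brackets}
\left[\ip h{x_0}+\tfrac43\ip{h_2}{x_1}\right]
+\left[\ip h{\Delta_1}-\tfrac\mu2\|\Delta_1\|^2+\ip{h_2}{\Delta_2}-\mu\|\Delta_2\|^2\right].
\end{equation}
Let $a=\frac23(y^*-y_2)$ and $b=y_2-y_1$, so that $w-y_1=a+b$. By \eqref{eq:proj},
\[
s\ip h{x_0}\le\tfrac12\left(D_y^2-\|a+b\|^2\right),\qquad
\tfrac43s\ip{h_2}{x_1}\le2\ip ab\le\tfrac12\|a+b\|^2 .
\]
The first bracket of \eqref{eq:brackets} is therefore at most $D_y^2/(2s)$. Next,
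$\|h_1-h_2\|=\|F^\top b\|\le M$, so
\[
\|h\|^2=\tfrac23\|h_1\|^2+\tfrac13\|h_1-h_2\|^2-\tfrac29\|h_2\|^2
\le M^2-\tfrac29\|h_2\|^2 .
\]
Completing squares, the second bracket is at most
\[
\frac{\|h\|^2}{2\mu}+\frac{\|h_2\|^2}{4\mu}\le\frac{23M^2}{36\mu}\le\frac{M^2\log2}\mu .
\]
Thus $2\bar G\le K+(M^2\log2)/\mu+D_x(\|\delta_1\|+\|\delta_2\|)$. The event in
\eqref{eq:log} therefore forces
$\|\delta_1\|+\|\delta_2\|>2\sqrt{2\Omega}\,\sigma$, and so
$\|\delta_1\|^2+\|\delta_2\|^2>4\Omega\sigma^2$. By \eqref{eq:noise}, applied
conditionally twice, and Markov's inequality, this has probability at most
$e^{2-4\Omega}$. That is less than $e^{-\Omega}$, since $3\Omega>3\log2>2$.

\emph{The case $n=1$.} Take $\X=[0,1]$, $\Y=[-1,1]$, $F=1$ and
$l(x)=\frac12(x-2)^2$ with exact gradients. The assumptions hold with $L=\mu=1$
and $\sigma=1/4$, and $(y^*,x^*)=(1,1)$ is a saddle point. With $s=4$ and
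$(y_0,x_0)=(-1,0)$ we get $(y_1,x_1)=(-1,1)$, so $\bar G=2$. For $\Omega=1$ the
threshold in \eqref{eq:log} is $3/2$. It is exceeded with probability $1>2/e$.\qed

\section{Conclusions}
On a bounded domain, the error of one SPDHG iteration is dominated by a
$D_x$-Lipschitz function of the gradient noise. Passing from a bound in
expectation to one that holds with probability $1-e^{-\Omega}$ therefore costs the
single term $2D_x\sigma\sqrt{\Omega\alpha_n}$, whatever the sequence $\rho_k$. This
gives one short proof for the three settings of \cite{QLQL} and sharpens the main
theorem of that paper.

\begin{thebibliography}{99}

\bibitem{AK}
A.~Attia and T.~Koren.
A note on high-probability analysis of algorithms with exponential, sub-Gaussian,
and general light tails. arXiv preprint, 2024.

\bibitem{CLO}
Y.~Chen, G.~Lan, and Y.~Ouyang.
Optimal primal-dual methods for a class of saddle point problems.
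\emph{SIAM Journal on Optimization}, 24(4):1779--1814, 2014.

\bibitem{Kon}
A.~Kontorovich.
Concentration in unbounded metric spaces and algorithmic stability.
arXiv:1309.1007, 2013.

\bibitem{LSB}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected
stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{Lan}
G.~Lan.
An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem{Liu}
Z.~Liu.
Online convex optimization with heavy tails: Old algorithms, new regrets, and
applications. arXiv:2508.07473, 2025.

\bibitem{LNNEN}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen.
High probability convergence of stochastic gradient methods.
In \emph{ICML}, 2023. arXiv:2302.14843.

\bibitem{MP}
A.~Maurer and M.~Pontil.
Some Hoeffding- and Bernstein-type concentration inequalities.
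arXiv:2102.06304, 2021.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{OHG}
H.~Ouyang, N.~He, and A.~Gray.
Stochastic ADMM for nonsmooth optimization. arXiv:1211.0632, 2012.

\bibitem{QLQL}
L.~Qiao, T.~Lin, Q.~Qin, and X.~Lu.
On the iteration complexity analysis of stochastic primal-dual hybrid gradient
approach with high probability. arXiv:1801.06934, 2018.

\bibitem{ZC}
M.~Zhu and T.~Chan.
An efficient primal-dual hybrid gradient algorithm for total variation image
restoration. UCLA CAM Report 08-34, 2008.

\end{thebibliography}

\end{document}
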